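# A Direct Proof of the Expected Free Energy Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Expected Free Energy theorem of de Vries et al. splits the variational free energy of a model with preference and epistemic priors into an expected policy cost and a complexity term. We prove it in one chain of three equalities. Each epistemic log-prior is, up to sign, a conditional expectation of one term of the policy cost, so the theorem follows from the law of total expectation. The argument needs no policy-by-policy lemma and no entropy identities. It also needs no factorization of the posterior, which the original proof uses implicitly and the later journal version assumes. A two-policy example shows that the original lemma fails without this factorization, although the theorem remains true.

**Keywords:** Active Inference, Conditional Expectation, Epistemic Priors, Expected Free Energy, Planning as Inference

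## 1 Introduction

An agent that plans with incomplete knowledge has to weigh reaching its goals against learning about its surroundings. Active inference scores both with a single cost, the Expected Free Energy (EFE) [2]. De Vries et al. [1] connected this cost to variational inference. They multiplied a generative model by a preference prior and three epistemic priors, and found that the resulting Variational Free Energy (VFE) equals the average EFE plus a Kullback-Leibler (KL) divergence.

Their proof matches the two sides for every policy separately, and then averages over policies. This is more than the theorem asks for. We show that if the average is taken first, almost nothing is left to compute.

Section 2 fixes the notation and Section 3 reviews the existing arguments. The theorem is stated in Section 4, and its consequences are discussed in Section 5. The complete proof is in Appendix A and does not rely on that discussion.

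## 2 The Policy Cost Function

Following [1], we write $y$ for observations, $x$ for states, $\theta$ for parameters and $u$ for the policy, and we drop the commas between variables. The agent has a generative model $p(yx\theta u)$ and a preference distribution $\hat p(x)$.

The posterior $q(yx\theta u)$ is an **arbitrary** joint distribution. Expressions such as $q(y|x)$ denote its conditionals. The symbols $E[\,\cdot\,]$ and $E[\,\cdot\mid s]$ denote expectation and conditional expectation under $q$. We write $H$ for entropy and $D$ for KL divergence (see Appendix B).

On the support of $q$, define

$$
a=\log q(x|u),\qquad b=-\log q(y|x),\qquad c=-\log\frac{q(\theta|yx)}{q(\theta|x)}. \tag{1}
$$

In this notation, the EFE of [1, Section 2] is

$$
G(u)=E\big[\,\underbrace{-\log\hat p(x)+a}_{\text{risk}}+\underbrace{b}_{\text{ambiguity}}+\underbrace{c}_{-\text{novelty}}\ \big|\ u\,\big]. \tag{2}
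$$

When all variables take finitely many values, nothing further is assumed. In particular, zero probabilities are allowed. For countable or continuous variables, we adopt the usual convention for splitting expectations: the means of $\log(q/p)$, $-\log\hat p$, $a$, $b$ and $c$ exist, possibly as infinite values, and their sum is not of the form $\infty-\infty$.

## 3 Related Work

The theorem and the choice of epistemic priors are due to de Vries et al. [1]. Their proof first splits the VFE by policy. A lemma then inserts the factors of $G(u)$ together with their reciprocals, and shows that three residual nested sums vanish. In these sums the posterior is expanded as

$$
q(yx\theta u)=q(y\theta|x)\,q(x|u)\,q(u), \tag{3}
$$

although (3) is not among the hypotheses of their theorem. Nuijten et al. [3, Appendix A] adapt this argument to state-space models. The journal version by Nuijten, van de Laar and de Vries [4, Proposition 1] makes (3) an explicit assumption and uses a slightly different ambiguity term.

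A second line of work builds on the entropy corrections of Lázaro-Gredilla et al. [5]. For temporally factorized posteriors, Nuijten and Lukashchuk [6, Lemmas 3–5] convert each expected log-prior into a signed sum of entropies, with one lemma per prior. This approach is developed further in [7, Theorem 1]. It is the closest to ours in method, since it also averages each log-prior under $q$. Its goal is a different identity, however. To reach the EFE theorem by that route, one must also expand the average of $G(u)$ in entropies and compare the two expansions.

Waldeck [8, Corollary 1] gives an analogous decomposition with several parameter blocks. That paper explicitly assigns one prior to each factor of the EFE, and it writes the action prior as an exponentiated conditional expectation [8, Eq. (8)]. We read all three priors in this way.

The correspondence between priors and cost terms is therefore known, and the law of total expectation is classical. Our contribution is to show that these two facts alone prove the theorem, for every posterior. The split by policy, the inserted factors, the residual sums, the entropy expansions and assumption (3) can all be dropped.

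## 4 The EFE Theorem by Total Expectation

The following is Theorem 1 of [1].

**Theorem 1 (Expected Free Energy Theorem).** *Let $p$, $\hat p$ and $q$ be as in Section 2. Define the epistemic priors*

$$
\begin{aligned}
\tilde p(u)&=\exp\big(H[q(x|u)]\big),\\
\tilde p(x)&=\exp\big(-H[q(y|x)]\big),\\
\tilde p(yx)&=\exp\big(D[q(\theta|yx),q(\theta|x)]\big),
\end{aligned} \tag{4}
$$

*and the VFE*

$$
F[q]=E\left[\log\frac{q(yx\theta u)}{p(yx\theta u)\,\hat p(x)\,\tilde p(u)\,\tilde p(x)\,\tilde p(yx)}\right]. \tag{5}
$$

*Then*

$$
F[q]=\underbrace{E_{q(u)}[G(u)]}_{\text{expected policy cost}}+\underbrace{E\left[\log\frac{q(yx\theta u)}{p(yx\theta u)}\right]}_{\text{complexity, }D[q,p]}. \tag{6}
$$

*Proof.* See Appendix A. ∎

The reason for (6) is that the priors and the EFE average the same three quantities $a$, $b$ and $c$. The priors condition them on $u$, $x$ and $yx$ respectively, whereas the EFE conditions all three on $u$. After a further average under $q$, the choice of conditioning no longer matters.

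## 5 Discussion

### 5.1 The Identity for a Single Policy

Lemma 1 of [1] asserts that $B(u)=G(u)+C(u)$ for each policy, where

$$
\begin{aligned}
B(u)&=E\left[\log\frac{q(yx\theta|u)}{p(yx\theta|u)\,\hat p(x)\,\tilde p(u)\,\tilde p(x)\,\tilde p(yx)}\ \middle|\ u\right],\\
C(u)&=D[q(yx\theta|u),p(yx\theta|u)].
\end{aligned}
$$

Under (3), this is a special case of Theorem 1. Apply the theorem to an agent whose only policy is $u$, with model $p(yx\theta|u)$ and posterior $q(yx\theta|u)$. By (3), conditioning on $u$ does not change $q(y|x)$, $q(\theta|x)$ or $q(\theta|yx)$. The priors and $G(u)$ are therefore unchanged, and (6) reads $B(u)=G(u)+C(u)$.

Without (3), the lemma can fail. Let $x$ and $\theta$ each take a single value, let $y$ and $u$ be binary, and let $p$ be uniform. Choose $q$ so that $y=u$ always and $q(u=1)=1/3$. Then $\hat p(x)=\tilde p(u)=\tilde p(yx)=1$, so both policies have

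$$
B(u)-C(u)=H[q(y)]=\tfrac23\log\tfrac32+\tfrac13\log3 .
$$

On the other hand, $G(0)=\log\frac32$ and $G(1)=\log 3$. The identity fails for each policy and holds on average. An argument that passes through this lemma thus cannot establish Theorem 1 for all posteriors.

### 5.2 Other Forms of the Cost Function

The journal version [4] defines ambiguity with $b=-\log q(y|x\theta)$. For this choice,

$$
E[b\mid x]=E_{q(\theta|x)}\big[H[q(y|x\theta)]\big].
$$

This is the negative logarithm of the state prior in [4, Eq. (6b)], with the proportionality constant set to one. Appendix A then applies unchanged, so **Proposition 1 of [4] holds without its factorization hypothesis**.

That hypothesis is restrictive when the dynamics depend on $\theta$. For instance, let $u$ and $\theta$ be independent fair bits under $q$, and let $x=u+\theta \bmod 2$. Then $q(\theta|x)$ is uniform while $q(\theta|xu)$ is a point mass, which violates (3).

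The proof also covers the alternative cost $G'(u)$ of [1, Section 2], in which preferences are placed on observations. Replace $\hat p(x)$ by $\hat p(y)$, take $b=-\log q(x|y)$, and replace $\tilde p(x)$ by $\exp(-E[b\mid y])=\exp(-H[q(x|y)])$.

### 5.3 On Normalizing the Priors

Theorem 1 concerns the unnormalized priors (4). Dividing them by finite normalizers $Z_u$, $Z_x$ and $Z_{yx}$ adds $\log(Z_uZ_xZ_{yx})$ to the right-hand side of (6). This term is treated as a constant in [1]. In general it depends on $q$, and it can move the minimizer.

For example, let $x$ be binary and the other variables single-valued, with $p=(\frac12,\frac12)$ and $\hat p=(\frac45,\frac15)$. By (6), $F[q]=D[q,\hat p]+D[q,p]$. This is minimized by $q\propto\sqrt{p\hat p}$, that is, by $q=(\frac23,\frac13)$. After normalization, $\tilde p(u)=1$ and the other two epistemic priors are uniform. The minimizer is then $q\propto p\hat p$, that is, $q=(\frac45,\frac15)$.

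### 5.4 Limitations

Equation (6) is an identity between functionals, and our proof says nothing about how to minimize them. Our account of [4], [7] and [8] rests on their main texts, as we have not examined their appendices. We claim no priority for the individual averaging steps, which also underlie the calculations in [1] and [6].

## 6 Conclusions

The EFE theorem is an instance of the law of total expectation. Working under the joint posterior reduces its proof to three equalities and removes the need for a factorized posterior. The factorization is relevant only to the stronger statement about individual policies, which then follows as a special case.

## Appendix A: Proof of the Main Theorem

*Proof of Theorem 1.* With $a$, $b$ and $c$ as in (1), the definitions (4) say that

$$
\begin{aligned}
-\log\tilde p(u)&=\textstyle\sum_x q(x|u)\,a=E[a\mid u],\\
-\log\tilde p(x)&=\textstyle\sum_y q(y|x)\,b=E[b\mid x],\\
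-\log\tilde p(yx)&=\textstyle\sum_\theta q(\theta|yx)\,c=E[c\mid yx].
\end{aligned}
$$

Substitute these into (5). Since $E\big[E[Z\mid s]\big]=E[Z]$,

$$
\begin{aligned}
F[q]&=D[q,p]+E\big[-\log\hat p(x)+E[a\mid u]+E[b\mid x]+E[c\mid yx]\big]\\
&=D[q,p]+E\big[-\log\hat p(x)+a+b+c\big]\\
&=D[q,p]+E\big[G(u)\big],
\end{aligned}
$$

where the last step is the same rule applied to (2). ∎

## Appendix B: Entropy, Divergence and Conditional Expectation

This appendix records the standard definitions and facts used above. For distributions $\mu$ and $\nu$,

$$
H[\mu]=-\sum\mu\log\mu,\qquad D[\mu,\nu]=\sum\mu\log\frac{\mu}{\nu},
$$

with sums over the support of $\mu$. For a conditional distribution, the conditioning variables are held fixed. Thus $H[q(y|x)]$ is a function of $x$.

Let $s$ be any subset of the four variables, and let $r$ denote the others. Then $E[Z\mid s]=\sum_r q(r|s)\,Z(r,s)$, and any variable of $r$ on which $Z$ does not depend sums out. The law of total expectation holds for every $q$, because

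$$
E\big[E[Z\mid s]\big]=\sum_s q(s)\sum_r q(r|s)\,Z(r,s)=\sum_{r,s}q(rs)\,Z(r,s)=E[Z].
$$

In the finite case, $a$, $b$ and $c$ are finite on the support of $q$. If $p$ or $\hat p$ vanishes somewhere on that support, every line of the final chain in Appendix A equals $+\infty$. Otherwise every term is finite.

In the countable or continuous case, sums become series or integrals of densities. The law of total expectation follows by applying Tonelli's theorem to the positive and negative parts $Z^\pm$. The convention of Section 2 means that the five quantities listed there all have integrable negative parts, or all have integrable positive parts. Their conditional expectations inherit this property, since $(E[Z\mid s])^\pm\le E[Z^\pm\mid s]$. Hence all sums in Appendix A are defined almost surely, and expectation is additive over them.
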